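\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\Large A Tight Lower Bound on Makespan Approximation by Truthful, Envy-Free and Individually Rational Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mechanisms that schedule jobs on $m$ related machines, whose speeds are private and may be any positive reals. We show that no mechanism that is truthful, envy-free and individually rational approximates the minimal makespan to a factor less than $m$. The bound is tight, and it holds for randomized mechanisms and for divisible jobs. The best previous lower bound was $2-1/m$, for mechanisms that are also deterministic and anonymous. When individual rationality is not required, we prove a lower bound of $\Omega(\log m/\log\log m)$ and give a deterministic, truthful and envy-free $O(\sqrt m)$-approximation.
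\end{abstract}

\section{Introduction}

Suppose that a manager must hand out a batch of tasks to workers who differ only in how fast they work. She wants the batch finished early, but each worker's speed is known to him alone. She therefore needs wages under which nobody gains by lying about his speed, nobody would rather have a colleague's tasks and wage, and nobody works at a loss. One solution is to auction off the entire batch to the fastest worker and leave the others idle. We ask whether any solution has a better guarantee.

The second requirement is {\it envy-freeness}, a standard criterion of fair division (\cite{ds}, \cite{foley}). The first is {\it truthfulness} and the third is {\it individual rationality}. A {\it mechanism} specifies the allocation of jobs to $m$ machines together with the payments. We measure it by its {\it makespan}, the time at which the last machine finishes.

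Envy-free makespan approximation was introduced for unrelated machines by Hartline et al.\ \cite{himsz}, who placed the best factor between $2-1/m$ and $(m+1)/2$. Cohen et al.\ \cite{cffko} improved these bounds to $\Omega(\log m/\log\log m)$ and $O(\log m)$. Fiat and Levavi \cite{fl} stated a lower bound of $\Omega(\log m)$; Feldman et al.\ \cite{fgnp} report an error in its proof, and we do not use it. These papers take the costs to be known, and Cohen et al.\ asked what can be achieved by a mechanism that is truthful as well as envy-free. On unrelated machines, truthfulness alone turned out to force a linear factor. It is $m$ for deterministic mechanisms (\cite{adl}, \cite{ckk}) and about $m/2$ for randomized ones (\cite{ackks}, \cite{wxz}).

The cost of {\it combining} the two requirements is therefore best seen on related machines, where each of them alone costs almost nothing. There, Mu'alem \cite{mualem} gave an envy-free polynomial time approximation scheme, and Christodoulou and Kov\'acs \cite{ck} gave a deterministic truthful one. Fleischer and Wang \cite{fw} proved that a deterministic mechanism that is truthful, envy-free, individually rational and anonymous cannot beat the factor $2-1/m$. They also showed that for two machines of different speeds, such a mechanism gives every job to the faster machine if its allocation is invariant under scaling of the bids. The auction described above has factor $m$, which left a gap between $2-1/m$ and $m$.

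We close this gap. Every truthful, envy-free and individually rational mechanism for related machines has approximation factor at least $m$. We do not assume anonymity, jobs may be divisible, and the mechanism may be randomized and satisfy the three requirements only in expectation. The bound comes from a structural theorem: if such a mechanism has {\it any} finite approximation factor, then the work given to the other machines tends to zero as the difference between the two lowest bids grows. In particular, the uniqueness result of Fleischer and Wang holds for any number of machines.

The model of \cite{cffko} and \cite{fl} does not require individual rationality, so we also study mechanisms without it. Dropping it makes a real difference: we give a deterministic polynomial time mechanism that is truthful and envy-free with factor $2\lceil\sqrt m\,\rceil$. A constant factor is still impossible, as every truthful and envy-free mechanism has factor $\Omega(\log m/\log\log m)$. We do not close the gap between these last two bounds. A conflict of the same kind is known for revenue in auctions of digital goods \cite{gh}.

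As in \cite{fw}, our starting point is to combine the envy constraints with the payment formula for truthful mechanisms (\cite{myerson}, \cite{at}). The new step is to move a whole group of equal bids together. We show that the utility of the group then changes much like that of a single truthful agent, whatever the size of the group.

\section{Preliminaries}

There are $m\geq2$ machines and $n$ jobs. The jobs have fixed, publicly known lengths $\ell_1,\dots,\ell_n>0$, whose sum is $W$. Machine $i$ needs time $t_i$ per unit of length, so the {\it cost matrix} is $c_{i,j}=t_i\ell_j$. Each machine submits a {\it bid} for its value $t_i$, and a {\it profile} of bids is any vector $t\in(0,\infty)^m$. We write $(x,t_{-i})$ for the profile in which $t_i$ is replaced by $x$.

An {\it allocation matrix} $(a_{i,j})$ has columns that sum to $1$. Its entries lie in $\{0,1\}$ if jobs are indivisible and in $[0,1]$ if they are divisible. The {\it workload} of machine $i$ is $w_i=\sum_j\ell_ja_{i,j}$, so $\sum_iw_i=W$, and the {\it makespan} is $\max_it_iw_i$. Let $\OPT(t)$ be the minimal makespan for indivisible jobs. A lower bound against this benchmark also holds against the smaller optimum for divisible jobs.

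A {\it mechanism} $M=\langle a,p\rangle$ maps each profile to an allocation matrix and to real payments $p_1(t),\dots,p_m(t)$. The {\it utility} of machine $i$ is $u_i(t)=p_i(t)-t_iw_i(t)$. The mechanism is
\begin{enumerate}
\item {\it truthful} if $u_i(t)\geq p_i(x,t_{-i})-t_iw_i(x,t_{-i})$ for all $t$, $i$ and $x$;
\item {\it envy-free} if $u_i(t)\geq p_k(t)-t_iw_k(t)$ for all $t$, $i$ and $k$;
\item {\it individually rational} if $u_i(t)\geq0$ for all $t$ and $i$.
\end{enumerate}
For a randomized mechanism, $w_i(t)$ and $p_i(t)$ denote the expected workload and the (finite) expected payment, and the three definitions are applied to these. A mechanism is a {\it $\rho$-approximation} if its expected makespan is at most $\rho\,\OPT(t)$ at every profile. This implies
\begin{equation}\label{eq:approx}
t_iw_i(t)\leq\rho\,\OPT(t)\qquad\mbox{for all $t$ and $i$.}
\end{equation}
Our lower bounds refer only to the functions $w_i$ and $p_i$, so they cover deterministic and randomized mechanisms, and divisible and indivisible jobs.

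The {\it Vickrey auction} gives all jobs to a lowest bidder, pays it $W$ times the second lowest bid, and pays the others nothing. It has all three properties. It is an $m$-approximation because $\OPT(t)\geq(W/m)\min_it_i$.

Rearranging the definition shows that a mechanism is envy-free if and only if, at every profile,
\begin{equation}\label{eq:ef}
(t_k-t_i)\,w_k\;\leq\;u_i-u_k\;\leq\;(t_k-t_i)\,w_i\qquad\mbox{whenever }t_i\leq t_k.
\end{equation}
Thus machines with equal bids have equal utilities. Also, $t_i<t_k$ implies $w_i\geq w_k$, which is the local efficiency condition of \cite{himsz} for related machines. Truthfulness is characterized by the following theorem of Myerson \cite{myerson} and of Archer and Tardos \cite{at}.

\begin{theorem}\label{thm:myerson}
A mechanism is truthful if and only if, for all $i$ and $t_{-i}$, the function $x\mapsto w_i(x,t_{-i})$ is nonincreasing and
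$$
u_i(x,t_{-i})-u_i(y,t_{-i})=\int_x^yw_i(z,t_{-i})\,dz\qquad\mbox{for all }0<x<y.
$$
\end{theorem}

\section{Main Result: Lower Bound on Truthful Envy-Free Makespan Approximation}

We need only a weak consequence of having a finite approximation factor. For $x\geq1$, let $\eta(x)$ be the supremum of $w_i(t)$ over all $i$ and $t$ with $t_i\geq x\min_kt_k$. The function $\eta$ is nonincreasing and at most $W$. Call a mechanism {\it selective} if $\eta(x)\to0$ as $x\to\infty$. Since $\OPT(t)\leq W\min_kt_k$, inequality (\ref{eq:approx}) gives $\eta(x)\leq\rho W/x$. So every $\rho$-approximation is selective.

\begin{theorem}\label{thm:main}
Let $M$ be truthful, envy-free, individually rational and selective. Then the limit $U=\lim_{\delta\to0}p_i(\delta,\dots,\delta)$ exists, is finite, and is the same for all $i$. At every profile whose two lowest bids differ by $\Delta>0$, each machine other than the lowest bidder has workload at most $(m-1)U/\Delta$.
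\end{theorem}

The proof rests on two lemmas, neither of which uses individual rationality. Take a nonempty set $G$ of machines and fix the bids outside $G$. When all members of $G$ bid $x$, they have the same utility by (\ref{eq:ef}). We denote it by $V_G(x)$.

\begin{lemma}\label{lem:group}
In a truthful and envy-free mechanism, $V_G$ has the following properties for every $G$ and every choice of the bids outside $G$:
\begin{enumerate}
\item $V_G$ is Lipschitz and nonincreasing.
\item Let $0<b<b'$. Suppose that each member of $G$ has workload at most $K$ whenever all the bids of $G$ lie in $[b,b']$. Then $V_G(b)-V_G(b')\leq K(b'-b)$.
\item Let $G=\{i,k\}$, and let $(x,y)$ be the profile in which $i$ bids $x$ and $k$ bids $y$. If $V_G$ is differentiable at $y$, then $\limsup_{x\uparrow y}w_k(x,y)\leq-V_G'(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x<y$, and raise the bids of $G$ from $x$ to $y$ one at a time. By Theorem \ref{thm:myerson}, each step changes the utility of the machine that moves by at most $W(y-x)$. By (\ref{eq:ef}), at each profile along the way, the utilities of any two members of $G$ differ by at most $W(y-x)$. Hence $|V_G(x)-V_G(y)|\leq2|G|W(y-x)$. So $V_G$ is Lipschitz. In particular it is differentiable almost everywhere and is the integral of its derivative.

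We prove the remaining claims by induction on $|G|$. For $|G|=1$, properties (1) and (2) follow from Theorem \ref{thm:myerson}. Otherwise pick $i\in G$ and let $H=G\setminus\{i\}$. Write $(x,y)$ for the profile in which $i$ bids $x$ and all of $H$ bids $y$, and write $u_H(x,y)$ for the common utility of the members of $H$ there.

For $x<y$ we have
$$
V_G(x)-V_G(y)=\big[u_H(x,x)-u_H(x,y)\big]+\big[u_H(x,y)-u_i(x,y)\big]+\big[u_i(x,y)-u_i(y,y)\big].
$$
By (\ref{eq:ef}) and Theorem \ref{thm:myerson}, the last two brackets sum to at least
$$
\int_x^y\big(w_i(z,y)-w_i(x,y)\big)\,dz.
$$
Fix $y$ and let $x\uparrow y$. The bounded monotone function $w_i(\cdot,y)$ has a left limit at $y$, so this integral is $o(y-x)$. The first bracket is nonnegative, by induction applied to $H$. Dividing by $y-x$ gives $V_G'(y)\leq0$ wherever the derivative exists, which proves (1). If $H=\{k\}$, then the first bracket is at least $(y-x)w_k(x,y)$ by Theorem \ref{thm:myerson}, and the same division proves (3).

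For (2), let $b\leq x<y\leq b'$ and raise the bid of $i$ first:
$$
V_G(x)-V_G(y)=\big[u_i(x,x)-u_i(y,x)\big]+\big[u_i(y,x)-u_H(y,x)\big]+\big[u_H(y,x)-u_H(y,y)\big].
$$
By Theorem \ref{thm:myerson} and (\ref{eq:ef}), the first two brackets sum to at most
$$
\int_x^y\big(w_i(z,x)-w_i(y,x)\big)\,dz.
$$
Fix $x$ and let $y\downarrow x$. This integral is $o(y-x)$ because $w_i(\cdot,x)$ has a right limit at $x$. The last bracket is at most $K(y-x)$, by induction applied to $H$ on $[x,y]$. So $-V_G'\leq K$ almost everywhere on $[b,b']$, and (2) follows.
\end{proof}

The next lemma shows that when two or more machines bid close to zero together, the other bids have almost no effect on their utility.

\begin{lemma}\label{lem:zero}
In a truthful, envy-free and selective mechanism, the limit $U=\lim_{\delta\to0}p_i(\delta,\dots,\delta)$ exists, is finite, and is the same for all $i$. For every $G$ with $|G|\geq2$ and every choice of the bids outside $G$, we have $\lim_{\delta\to0}V_G(\delta)=U$, and hence $V_G\leq U$.
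\end{lemma}

\begin{proof}
If $G$ contains all machines, then the Lipschitz function $V_G$ has a finite limit $U$ at zero. The payment $p_i(\delta,\dots,\delta)$ is within $\delta W$ of $V_G(\delta)$, so it has the same limit.

Now take any other $G$, say with $1,2\in G$. Let $B$ be the largest bid outside $G$, let $\delta$ be smaller than every bid outside $G$, and put
$$
e(\delta)=\int_\delta^B\eta(x/\delta)\,dx.
$$
By selectivity and dominated convergence, $e(\delta)\to0$ as $\delta\to0$. Start from the profile in which $G$ bids $\delta$, and lower the other bids to $\delta$ one at a time. We claim that each step changes $u_1$ by at most $e(\delta)$.

Let $t$ and $t'$ be the profiles before and after the bid $t_k$ is lowered. Let $s$ be obtained from $t$ by raising the bid of machine $1$ from $\delta$ to $t_k$. Machine $2$ bids $\delta$ throughout, so any machine that bids at least $x\geq\delta$ has workload at most $\eta(x/\delta)$. Theorem \ref{thm:myerson} therefore gives
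$$
0\leq u_1(t)-u_1(s)\leq e(\delta).
$$
The profile $s$ is also obtained from $t'$ by raising the bids of machines $1$ and $k$ together from $\delta$ to $t_k$. Along this move, Lemma \ref{lem:group} (1) and (2) give $0\leq-V_{\{1,k\}}'(x)\leq\eta(x/\delta)$ almost everywhere. So
$$
0\leq u_1(t')-u_1(s)\leq e(\delta),
$$
which proves the claim. Hence $|V_G(\delta)-u_1(\delta,\dots,\delta)|\leq m\,e(\delta)$, and $V_G(\delta)\to U$. Finally, $V_G\leq U$ because $V_G$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion is part of Lemma \ref{lem:zero}. For the second, number the machines so that $t_1<t_2\leq t_3\leq\dots\leq t_m$, with machine $2$ having the largest workload among those that bid $t_2$. By (\ref{eq:ef}), it is enough to bound $w_2(t)$.

Fix $t_3,\dots,t_m$. Write $(x,y)$ for the profile in which machines $1$ and $2$ bid $x$ and $y$, and let $V=V_{\{1,2\}}$. Individual rationality and Lemma \ref{lem:zero} give $0\leq V\leq U$. For $t_1<x<y<t_2$ we have
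$$
w_2(t_1,t_2)\leq w_2(t_1,y)\leq W-w_1(t_1,y)\leq W-w_1(x,y)\leq(m-1)\,w_2(x,y).
$$
The first and third inequalities are the monotonicity in Theorem \ref{thm:myerson}. The last one holds because machines $3,\dots,m$ bid more than $y$, so none of them has a larger workload than machine $2$.

Let $x\uparrow y$. By Lemma \ref{lem:group} (3), $w_2(t)\leq-(m-1)V'(y)$ for almost every $y\in(t_1,t_2)$. Integrating over this interval yields
$$
(t_2-t_1)\,w_2(t)\leq(m-1)\big(V(t_1)-V(t_2)\big)\leq(m-1)U,
$$
as required.
\end{proof}

\begin{cor}\label{cor:m}
No truthful, envy-free and individually rational mechanism is a $\rho$-approximation with $\rho<m$, even for $m$ jobs of unit length.
\end{cor}

\begin{proof}
A $\rho$-approximation is selective, so Theorem \ref{thm:main} applies. Fix $\epsilon>0$. Let machine $1$ bid $\lambda$ and let all others bid $(1+\epsilon)\lambda$. One job per machine gives $\OPT\leq(1+\epsilon)\lambda$. By (\ref{eq:approx}) and Theorem \ref{thm:main},
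$$
\rho(1+\epsilon)\;\geq\;w_1\;\geq\;m-\frac{(m-1)^2U}{\epsilon\lambda}.
$$
Now let $\lambda\to\infty$ and then $\epsilon\to0$.
\end{proof}

The Vickrey auction shows that this bound is tight. A mechanism for unrelated machines keeps all three properties when it is restricted to the matrices $c_{i,j}=t_i\ell_j$, so the lower bound $m$ holds there as well, including for randomized mechanisms.

Theorem \ref{thm:main} also identifies the mechanism under any of three natural normalizations.

\begin{cor}\label{cor:unique}
Let $M$ be a truthful and envy-free $\rho$-approximation for some finite $\rho$. The following hold at every profile with a unique lowest bid.
\begin{enumerate}
\item If $M$ is individually rational and its workloads do not change when all bids are multiplied by the same constant, then the lowest bidder receives all the work.
\item If $M$ is individually rational and $U=0$, then its workloads and payments are those of the Vickrey auction.
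\item If $M$ is deterministic, does not divide jobs, and pays nothing to idle machines, then its workloads and payments are those of the Vickrey auction.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), apply Theorem \ref{thm:main} to $\lambda t$ and let $\lambda\to\infty$.

For (2), Theorem \ref{thm:main} gives the workloads. In the notation of its proof, $V$ is identically zero. So $0\leq u_2(t_1,t_2)\leq V(t_1)=0$, and machine $2$ is paid nothing. By envy-freeness, all idle machines have the same payment. Theorem \ref{thm:myerson} gives $u_1(t)=V(t_2)+(t_2-t_1)W$, that is, $p_1(t)=t_2W$.

For (3), let $R=\rho W/\min_j\ell_j$. A machine that bids more than $R$ times the lowest bid is idle, and so has utility zero. Its utility is nonincreasing in its own bid, so $M$ is individually rational. Theorem \ref{thm:myerson} also gives $u_i(\delta,\dots,\delta)\leq WR\delta$. Hence $U=0$ and (2) applies.
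\end{proof}

\section{Lower Bound without Individual Rationality}

We now allow arbitrary payments, including large fines, and show that the approximation factor must still grow with $m$.

Let $m\geq6$, and let $D\geq2$ be the largest integer with $2+4+\dots+2^D\leq m$. There are $m$ jobs of unit length, so $W=m$. Choose disjoint sets of machines $G_1,\dots,G_D$ with $|G_d|=2^d$. In the profile $t^*$, the members of $G_d$ bid $2^d$, and all remaining machines bid $m$. Call $1/t_i$ the {\it speed} of machine $i$. Each $G_d$ has total speed $1$ at $t^*$, and the remaining machines have total speed at most $1$.

\begin{theorem}\label{thm:log}
For $m\geq6$ machines and $m$ jobs of unit length, every truthful and envy-free $\rho$-approximation has
$$
\rho\geq\frac{D-1}{4(1+\ln D)}=\Omega\!\left(\frac{\log m}{\log\log m}\right).
$$
\end{theorem}

\begin{proof}
Let $\sigma(t)=\sum_i1/t_i$. In time $T=2W/\sigma(t)$ the machines can run $\sum_i\lfloor T/t_i\rfloor\geq2W-m=m$ jobs, so $\OPT(t)\leq T$. By (\ref{eq:approx}), every profile satisfies
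\begin{equation}\label{eq:share}
w_i(t)\leq\frac{2\rho W}{t_i\,\sigma(t)}.
\end{equation}
Let $v_d$ be the common utility of the members of $G_d$ at $t^*$, and let $W_d$ be their total workload. We bound $v_1-v_D$ from both sides.

Some member of $G_d$ has workload at least $W_d/2^d$. For $d\geq2$, inequality (\ref{eq:ef}) then gives $v_{d-1}-v_d\geq2^{d-1}W_d/2^d=W_d/2$. The machines outside $G_2\cup\dots\cup G_D$ have total speed at most $2$, while $\sigma(t^*)\geq D$. By (\ref{eq:share}), their total workload is at most $4\rho W/D$. Hence
\begin{equation}\label{eq:below}
v_1-v_D\geq\frac W2\left(1-\frac{4\rho}D\right).
\end{equation}

In the other direction, the mechanism is selective, so $v_1\leq U$ by Lemma \ref{lem:zero}. Keep the bids outside $G_D$ as in $t^*$. If all the bids of $G_D$ lie in $[x,y]$, then $\sigma\geq D-1+2^D/y$. By (\ref{eq:share}), each member of $G_D$ then has workload at most
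$$
\frac{2\rho W}{x\,(D-1+2^D/y)}.
$$
Applying Lemma \ref{lem:group} (2) and letting $y\downarrow x$, we get $-V_{G_D}'(x)\leq2\rho W/((D-1)x+2^D)$ almost everywhere. By Lemma \ref{lem:zero}, $V_{G_D}$ tends to $U$ at zero. Therefore
\begin{equation}\label{eq:above}
v_1-v_D\leq U-v_D\leq\int_0^{2^D}\frac{2\rho W\,dx}{(D-1)x+2^D}=\frac{2\rho W\ln D}{D-1}.
\end{equation}
Together, (\ref{eq:below}) and (\ref{eq:above}) give $1/2\leq2\rho(1+\ln D)/(D-1)$. Since $D=\log_2m-O(1)$, the theorem follows.
\end{proof}

\section{Upper Bound without Individual Rationality}

Finally, we show that Corollary \ref{cor:m} fails if individual rationality is omitted. The idea is to let the workload of every machine except the fastest depend only on its own bid and on the bids of the machines ahead of it.

Before looking at the bids, split the jobs into $m$ bundles by adding each job in turn to a bundle of least total length. Let the bundle lengths be $\beta_1\geq\dots\geq\beta_m\geq0$. Then $\beta_1\leq W/m+\max_j\ell_j$, and so
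\begin{equation}\label{eq:beta}
\beta_1\min_it_i\leq2\,\OPT(t).
\end{equation}
List the bundles in this order, followed by as many empty bundles as needed. Let $q=\lceil\sqrt m\,\rceil$ and $X=\beta_1+\dots+\beta_q$.

Given a profile, order the machines by increasing bid, with ties broken by index, and call the first one the {\it leader}. In this order, each machine $i$ takes the next
$$
n_i=\left\lfloor q\,\frac{\min_kt_k}{t_i}\right\rfloor
$$
bundles from the list. In particular, the leader takes the first $q$ bundles. Any bundles left at the end also go to the leader. With $b_i=\min_{k\neq i}t_k$, the payments are
\begin{equation}\label{eq:pay}
p_i(t)=t_iw_i(t)-Xb_i-\int_{b_i}^{t_i}w_i(x,t_{-i})\,dx,
\end{equation}
where the integral is oriented, so that it changes sign if $t_i<b_i$.

\begin{theorem}\label{thm:upper}
For indivisible jobs of any lengths, this deterministic mechanism is truthful and envy-free, runs in polynomial time, and is a $2\lceil\sqrt m\,\rceil$-approximation.
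\end{theorem}

\begin{proof}
We begin with truthfulness. The leader has workload at least $X$, and every other machine has workload at most $X$. Let machine $i$ raise its bid. While it is the leader, the numbers $n_k$ of the other machines can only grow, so the set of bundles left over can only shrink. Once it is no longer the leader, $n_i$ can only shrink and its starting position in the sorted list can only advance. So $w_i(\cdot,t_{-i})$ is nonincreasing. Since $b_i$ does not depend on $t_i$, the payments (\ref{eq:pay}) satisfy Theorem \ref{thm:myerson}.

The function $w_i(\cdot,t_{-i})$ is constant between the $O(mq)$ points of the form $t_kh/q$ or $t_kq/h$, where $k\neq i$ and $h\in\{1,\dots,q\}$. So the payments can be computed in polynomial time.

For envy-freeness, fix a profile and number the machines in the order used by the mechanism. Then $w_1\geq X\geq w_2\geq\dots\geq w_m$. It suffices to verify (\ref{eq:ef}) for consecutive machines, since summing those inequalities gives it for all pairs.

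For $t_r<x<t_{r+1}$, let $\omega(x)$ be the total length of the $\lfloor qt_1/x\rfloor$ bundles that follow the first $n_1+\dots+n_r$ bundles. Because the list is sorted,
\begin{equation}\label{eq:omega}
w_{r+1}\leq\omega(x)\leq\min\{w_r,X\}.
\end{equation}
Any machine $k>r$ would receive exactly these bundles by bidding $x$. So (\ref{eq:pay}) gives
$$
u_k=-Xt_1-\int_{t_1}^{t_k}\omega(x)\,dx\qquad\mbox{for all }k\geq2.
$$
For $r\geq2$ we get $u_r-u_{r+1}=\int_{t_r}^{t_{r+1}}\omega(x)\,dx$, and (\ref{eq:ef}) follows from (\ref{eq:omega}). For the leader, $b_1=t_2$, and so
$$
u_1-u_2=\int_{t_1}^{t_2}\big(w_1(x,t_{-1})-X+\omega(x)\big)\,dx.
$$
For $t_1<x<t_2$ we have $X\leq w_1(x,t_{-1})\leq w_1$ and $w_2\leq\omega(x)\leq X$. The integrand therefore lies in $[w_2,w_1]$, which gives (\ref{eq:ef}) for this pair too.

It remains to bound the makespan. By (\ref{eq:beta}), machine $i$ completes its $n_i$ bundles in time at most $t_in_i\beta_1\leq qt_1\beta_1\leq2q\,\OPT(t)$. This covers every machine unless some job is left over for the leader. In that case $\sum_in_i<m$, so
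$$
qt_1\sum_i\frac1{t_i}<\sum_i(n_i+1)<2m.
$$
Since $\OPT(t)\geq W/\sum_i(1/t_i)$, the leader finishes by time
$$
t_1W\leq\frac{2m}q\,\OPT(t)\leq2q\,\OPT(t),
$$
and the proof is complete.
\end{proof}

\end{document}
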